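\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf An Elementary Stability Proof for Adaptive Bilateral Control of Teleoperators with Closed Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Wang, Li, and Jiang on adaptive bilateral control of two robots whose inner PID loops have unknown gains and cannot be modified. The robots obey the usual revolute-joint bounds, and the delays need only be bounded and measurable. Position synchronization in free motion follows, under a weaker gain condition, from one completion of squares and one comparison argument. With gravity compensated, the same estimates give the other two conclusions. For a stable reference filter, static torque quasi-reflection holds in every joint whose limiting position error is nonzero. In the remaining joints it holds under a nondegeneracy condition on the estimates, and an example shows that some such condition is necessary. Infinite manipulability with degree one is proved for the $\mathcal L_2\mapsto\mathcal L_\infty$ gain, and for the $\mathcal L_2$-gain on bounded sets of inputs and initial errors. For this we construct an operator torque of arbitrarily small energy that carries both robots from the nominal rest state to infinity.
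\end{abstract}

\section{Introduction}

Bilateral teleoperation lets a person act on a remote environment through a master robot and a slave robot, and feel the response. Its theory has been shaped by the delay in the link between the robots. Constant delay was overcome by scattering and wave variables \cite{AS,NS} (see the survey \cite{HS}), and controllers based on synchronization followed (see, e.g., \cite{LS,CSL,Nuno}). A design that needs no information on a bounded time-varying delay appears in \cite{WangM}, together with the notion of infinite manipulability.

These designs prescribe joint torques. A commercial robot, however, usually accepts only a position or velocity command, which it passes to an inner proportional-integral-derivative (PID) loop with undisclosed gains. Adaptive control of one robot with such a closed architecture is developed in \cite{WangD}. Wang, Li, and Jiang \cite{WLJ} treat the bilateral problem. Their main result \cite[Theorem~2]{WLJ} asserts that an adaptive outer loop achieves position synchronization, static torque quasi-reflection, and infinite manipulability with degree one, however large the bound on the delay.

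The proof in \cite{WLJ}, the only one known to us, starts from a Lyapunov function with three auxiliary matrix weights. It handles the delay by combining the consensus theorem of \cite{Munz} with the input-output theory of marginally stable time-varying systems in \cite{WangC}. It then shows that an acceleration error tends to zero, through a long chain of uniform continuity arguments and a generalized Barbalat lemma.

In this paper, we prove the theorem from two scalar lemmas. The first is a completion of squares that makes the dissipation positive definite in the whole tracking error. The second is a comparison estimate for two delayed equations, and it replaces both of the imported results. We show that the synchronization error is bounded by an exponentially weighted history of a tracking error that contains no acceleration. The chain of continuity arguments therefore disappears, and so does the regularity that it demands of the delays. The gain condition also becomes weaker.

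Several ingredients are not ours. The mechanical and parametric terms of the Lyapunov function are those of \cite{WLJ} and go back to \cite{SL}. The shifted variable $v_i$ below, and the idea of reading the robot dynamics as a stable equation for the inner-loop error, also come from \cite{WLJ}. Lemma~1 is a time-domain form of the classical positive-real test for biquadratic functions (see \cite{CS}). Lemma~2 follows the standard consensus argument based on extreme values over a delay window \cite{Moreau,Munz,PC}. The use of a signal decaying like $1/t$ is suggested by a point-mass example in \cite{WangM}.

The conclusions on torque reflection and manipulability are argued informally in \cite{WLJ}, so we give them precise statements. For torque reflection this involves an exception. A degenerate case, set aside in a footnote of \cite{WLJ}, does occur, and the claim without any exception is false (Remark~2). For manipulability, an upper bound on the gain cannot show that the gain is infinite, and we supply a lower bound.

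\section{Dynamics of the Teleoperator}

Throughout, $i\in\{1,2\}$ labels the master and the slave, and $j=3-i$. The superscript $(k)$ denotes the $k$-th entry of a vector or of a diagonal matrix. A vector without the index $i$ stacks those of the two robots. The letter $c$ denotes a positive constant that may change from line to line. It is independent of the inputs and the initial data unless we say otherwise.

Let $q_i\in\mathbb R^m$ be the joint position and $q_{c,i}$ the position command, and put $r_i=\int_0^t(q_i-q_{c,i})\,d\sigma$. The model of \cite{WLJ} is
\begin{equation}\label{plant}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=-\mathcal P_ir_i+\tau_i,\qquad
\mathcal P_iy:=K_{D,i}\ddot y+K_{P,i}\dot y+K_{I,i}y .
\end{equation}
The gains $K_{D,i},K_{P,i},K_{I,i}$ are unknown, diagonal, and positive definite. The external torques are $\tau_1=\tau_1^\ast$ and $\tau_2=-\tau_2^\ast$, where $\tau_1^\ast$ is applied by the operator and $\tau_2^\ast$ is applied to the environment. They are locally square-integrable. The delays are arbitrary measurable functions $T_i:[0,\infty)\to[0,h]$, with $h>0$. We assume the following standard properties (see, e.g., \cite{Spong,Kelly}).

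\emph{Property 1:} $M_i$ is symmetric and uniformly positive definite.

\emph{Property 2:} $\dot M_i-2C_i$ is skew-symmetric, that is, $\dot M_i=C_i+C_i^T$.

\emph{Property 3:} $M_i\dot\zeta+C_i\zeta+g_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$ for a known regressor $Y_i$ and a constant vector $\vartheta_i$.

\emph{Property 4:} $M_i,C_i,g_i,Y_i$ are smooth, and
\[
|M_i|\le c,\qquad |C_i|\le c|\dot q_i|,\qquad |g_i|\le c\chi,\qquad |Y_i|\le c\big(|\dot\zeta|+|\dot q_i||\zeta|+\chi\big),
\]
where $\chi=0$ if gravity is compensated a priori and $\chi=1$ otherwise.

Property~4 collects the usual bounds for revolute joints. The proof in \cite{WLJ} uses them without listing them.

Let $q_{\rm ave}=(q_1+q_2)/2$. The gain from a torque $\tau_i$ to an output $y$ is the infimum of the numbers $\mathcal M$ such that $\|y\|\le\mathcal M\|\tau_i\|_2+b_0$ for all inputs and initial data. Here the other torque is zero, and $b_0$ depends only on the initial data. Measuring $y$ in $\mathcal L_2$ gives the $\mathcal L_2$-gain, and measuring it in $\mathcal L_\infty$ gives the $\mathcal L_2\mapsto\mathcal L_\infty$ gain. We follow \cite[Definition~1]{WangM}, where any standard gain is allowed. The teleoperator is \emph{infinitely manipulable} if the gain to $q_{\rm ave}-q_{\rm ave}(0)$ is infinite. It has \emph{degree one} if a single integration accounts for this, that is, if the gain to $\dot q_{\rm ave}$ is finite.

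\section{Two Scalar Lemmas}

The first lemma deals with the inner PID loop.

\emph{Lemma 1:} Let $a,b,\gamma,\gamma^\ast>0$ satisfy $\gamma a>(\sqrt{\gamma^\ast}-\sqrt b)^2$. There are positive definite quadratic forms $Q(x,\dot x,\ddot x)$ and $S(x,\dot x)$ such that every twice differentiable scalar function $x$ satisfies
\begin{equation}\label{square}
(\ddot x+\gamma\dot x+\gamma^\ast x)(\ddot x+a\dot x+bx)=Q+\dot S .
\end{equation}

\emph{Proof:} Choose $\kappa$ with $(\sqrt{\gamma^\ast}-\sqrt b)^2<\kappa<\min\{\gamma a,\gamma^\ast+b\}$. Put $\rho=(\gamma^\ast+b-\kappa)/2$, so that $0<\rho<\sqrt{\gamma^\ast b}$. Expanding both sides verifies \eqref{square} for
\begin{align*}
Q&=(\ddot x+\rho x)^2+(\gamma a-\kappa)\dot x^2+(\gamma^\ast b-\rho^2)x^2,\\
2S&=(\gamma+a)\dot x^2+2\kappa x\dot x+(\gamma b+\gamma^\ast a)x^2 .
\end{align*}
Clearly $Q$ is positive definite. So is $S$, because $\kappa^2<\gamma a(\gamma^\ast+b)\le(\gamma+a)(\gamma b+\gamma^\ast a)$. \hfill$\blacksquare$

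The second lemma deals with the delay. Consider the scalar equations
\begin{equation}\label{pair}
\dot v_i=-\lambda[v_i-v_j(t-T_j)]+u_i,\qquad i=1,2,\quad t\ge0,
\end{equation}
with $\lambda>0$, locally integrable inputs, and bounded data on $[-h,0]$. Let $\underline v(t)$ and $\overline v(t)$ be the infimum and supremum of the values taken by $v_1$ and $v_2$ on $[t-h,t]$. Put $D=\overline v-\underline v$ and $\mu=e^{-3\lambda h}(1-e^{-\lambda h})$.

\emph{Lemma 2:} (a) If $u_1,u_2\ge0$ on $[t_0,\infty)$, then $\underline v(t)\ge\underline v(t_0)$ for $t\ge t_0$, and
\[
\underline v(t_0+3h)\ge(1-\mu)\underline v(t_0)+\mu v_1(t_0).
\]
(b) For arbitrary inputs, with $\beta>0$ defined by $e^{-3\beta h}=1-\mu$,
\[
D(t)\le\frac{2}{1-\mu}\Big[D(0)e^{-\beta t}+\int_0^te^{-\beta(t-\sigma)}|u(\sigma)|\,d\sigma\Big].
\]

\emph{Proof:} (a) Subtract a constant so that $\underline v(t_0)=0$. For $t\ge t_0$,
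\begin{equation}\label{voc}
v_i(t)\ge e^{-\lambda(t-t_0)}v_i(t_0)+\lambda\int_{t_0}^te^{-\lambda(t-\sigma)}v_j(\sigma-T_j(\sigma))\,d\sigma .
\end{equation}
The infimum $\ell\le0$ of $v_1,v_2$ on $[t_0-h,t]$ thus satisfies $\ell\ge(1-e^{-\lambda(t-t_0)})\ell$, which forces $\ell=0$. Now \eqref{voc} gives $v_1\ge e^{-3\lambda h}v_1(t_0)$ on $[t_0,t_0+3h]$. For $t\in[t_0+2h,t_0+3h]$, keeping only the part of the integral over $[t-h,t]$ then gives $v_2(t)\ge\mu v_1(t_0)$. This proves (a).

(b) Fix $t_0\ge0$. Let $U(t)=\int_{t_0}^t|u|\,d\sigma$ for $t\ge t_0$, and $U=0$ earlier. For either sign, the pair $\pm v_i+U$ solves \eqref{pair} on $[t_0,\infty)$ with the nonnegative inputs $\pm u_i+|u|+\lambda[U-U(t-T_j)]$. Applying (a) for both signs and adding gives
\[
D(t)\le D(t_0)+2U(t)\quad(t\ge t_0),\qquad D(t_0+3h)\le(1-\mu)D(t_0)+2U(t_0+3h).
\]
Starting at $t$, apply the second inequality backwards $\lfloor t/(3h)\rfloor$ times, and then apply the first with $t_0=0$. The coefficient of $|u(\sigma)|$ is $2(1-\mu)^{\lfloor(t-\sigma)/(3h)\rfloor}$ and that of $D(0)$ is $(1-\mu)^{\lfloor t/(3h)\rfloor}$, which proves (b). \hfill$\blacksquare$

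\section{Analysis of the Adaptive Dynamic Control}

We recall the controller of \cite{WLJ} in compact notation. It uses a reference trajectory $z_i$ and the signals
\begin{gather*}
x_i=\int_0^t(q_i-z_i)\,d\sigma,\qquad \eta_i=x_i-r_i=\int_0^t(q_{c,i}-z_i)\,d\sigma,\qquad \xi_i=\dot q_i+\alpha q_i,\\
s_i=\ddot x_i+\gamma_i\dot x_i+\gamma_i^\ast x_i,\qquad \zeta_i=\dot q_i-s_i=\dot z_i-\gamma_i\dot x_i-\gamma_i^\ast x_i .
\end{gather*}
Our $\dot x_i$ is the $\psi_i^\ast$ of \cite{WLJ}. With $Y_i=Y_i(q_i,\dot q_i,\zeta_i,\dot\zeta_i)$, the reference, the velocity command, and the estimates obey
\begin{gather}
\ddot z_i=-\alpha\dot q_i-\lambda[\xi_i-\xi_j(t-T_j)]+\Lambda_{D,i}\ddot x_i+\Lambda_{P,i}\dot x_i+\Lambda_{I,i}x_i,\label{ref}\\
\dot q_{c,i}-\dot z_i=\ddot\eta_i=-\diag[\hat w_{P,i}]\dot\eta_i-\diag[\hat w_{I,i}]\eta_i+\diag[\hat w_i]Y_i\hat\vartheta_i,\label{cmd}\\
\begin{aligned}
\dot{\hat\vartheta}_i&=-\Gamma_iY_i^Ts_i, &\qquad \dot{\hat w}_i&=-\Gamma_i^\ast\diag[Y_i\hat\vartheta_i]s_i,\\
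\dot{\hat w}_{P,i}&=\Gamma_{P,i}^\ast\diag[\dot\eta_i]s_i, & \dot{\hat w}_{I,i}&=\Gamma_{I,i}^\ast\diag[\eta_i]s_i .
\end{aligned}\label{adapt}
\end{gather}
The constants $\alpha,\lambda,\gamma_i,\gamma_i^\ast$ are positive. The matrix $\Gamma_i$ is symmetric positive definite, and the other design matrices are diagonal positive definite. The signal $\xi_i$ has a given piecewise continuous history on $[-h,0]$.

The true values of the gain estimates are defined by $\diag[w_i]=K_{D,i}^{-1}$, $\diag[w_{P,i}]=K_{D,i}^{-1}K_{P,i}$, and $\diag[w_{I,i}]=K_{D,i}^{-1}K_{I,i}$. Stack $\theta_i=(\vartheta_i,w_i,w_{P,i},w_{I,i})$, let $\Delta\theta_i=\hat\theta_i-\theta_i$, and set
\begin{align*}
\Phi_i&=\big[\,Y_i,\ \ K_{D,i}\diag[Y_i\hat\vartheta_i],\ \ -K_{D,i}\diag[\dot\eta_i],\ \ -K_{D,i}\diag[\eta_i]\,\big],\\
G_i&=\diag\big[\Gamma_i,\ \Gamma_i^\ast K_{D,i}^{-1},\ \Gamma_{P,i}^\ast K_{D,i}^{-1},\ \Gamma_{I,i}^\ast K_{D,i}^{-1}\big].
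\end{align*}
Multiplying \eqref{cmd} by $K_{D,i}$ gives $\mathcal P_i\eta_i=Y_i\vartheta_i+\Phi_i\Delta\theta_i$. Since $r_i=x_i-\eta_i$ and $\ddot q_i=\ddot z_i+\dddot x_i$, Property~3 shows that the closed loop satisfies
\begin{gather}
M_i\dot s_i+C_is_i+\mathcal P_ix_i=\Phi_i\Delta\theta_i+\tau_i,\qquad \dot{\hat\theta}_i=-G_i\Phi_i^Ts_i,\label{loop}\\
\dot\xi_i=-\lambda[\xi_i-\xi_j(t-T_j)]+\dddot x_i+\Lambda_{D,i}\ddot x_i+\Lambda_{P,i}\dot x_i+\Lambda_{I,i}x_i .\label{xi}
\end{gather}
We call $X_i=(x_i,\dot x_i,\ddot x_i)$ the tracking error, and we measure the initial data by
\[
E=|X(0)|+|\Delta\theta(0)|+|\dot q(0)|+|\dot r(0)|+\max_i\sup_{-h\le\sigma\le0}|\xi_i(\sigma)-\xi_1(0)| .
\]
Thus $E=0$ describes the nominal rest state, in which the robots rest at a common position and all errors vanish.

The gains in \cite[Theorem~2]{WLJ} are required to satisfy $\gamma_i^\ast\ge w_{I,i}^{(k)}$ and $\gamma_i\ge\epsilon_0+(\gamma_i^\ast-w_{I,i}^{(k)})/w_{P,i}^{(k)}$ for some $\epsilon_0>0$. Since $\gamma^\ast-b\ge(\sqrt{\gamma^\ast}-\sqrt b)^2$ whenever $\gamma^\ast\ge b$, these conditions imply
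\begin{equation}\label{gain}
\gamma_iw_{P,i}^{(k)}>\Big(\sqrt{\gamma_i^\ast}-\sqrt{w_{I,i}^{(k)}}\Big)^2\qquad\text{for all }i,k .
\end{equation}

\emph{Theorem 1:} Assume Properties 1--4 and \eqref{gain}, and let the delays be bounded and measurable. Every solution of \eqref{plant} with the controller \eqref{ref}--\eqref{adapt} exists on $[0,\infty)$, and the following hold.
\begin{enumerate}
\item \emph{Synchronization.} If $\tau=0$, then $q_1-q_2\to0$ and $\dot q\to0$.

\item \emph{Static torque quasi-reflection.} Let gravity be compensated, and let $\dddot y+\Lambda_{D,i}\ddot y+\Lambda_{P,i}\dot y+\Lambda_{I,i}y=0$ be exponentially stable for $i=1,2$. Suppose that the teleoperator becomes static, meaning that $\dot q,\ddot q\to0$, $q_1-q_2\to\delta$, and the torques have finite limits. Then
\begin{equation}\label{reflect}
\tau_i^\ast(\infty)=\lambda\alpha K_{I,i}\Lambda_{I,i}^{-1}\delta,\qquad i=1,2,
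\end{equation}
holds in every coordinate $k$ with $\delta^{(k)}\ne0$. It also holds when $\delta^{(k)}=0$, provided that $\hat\theta_i$ is bounded and $\hat w_{I,i}^{(k)}\not\to0$ for $i=1,2$. In all these coordinates, $\tau_1^\ast(\infty)=K_{I,1}\Lambda_{I,1}^{-1}\Lambda_{I,2}K_{I,2}^{-1}\tau_2^\ast(\infty)$.

\item \emph{Manipulability.} Let gravity be compensated, and put $N=E+\|\tau\|_2$. For each $R>0$ there is a constant $c_R$ such that
\begin{equation}\label{vel}
\|\dot q\|_\infty\le cN,\qquad\text{and}\qquad \|\dot q\|_2\le c_RN\ \text{ if }N\le R .
\end{equation}
If $E=0$, a torque of arbitrarily small $\mathcal L_2$ norm, applied to either robot alone, can make $|q_{\rm ave}|\to\infty$. Hence the teleoperator is infinitely manipulable with degree one for the $\mathcal L_2\mapsto\mathcal L_\infty$ gain, and for the $\mathcal L_2$-gain on each set $N\le R$.
\end{enumerate}

\emph{Proof:} The closed loop is a delay equation that is measurable in $t$ and locally Lipschitz in the state $(q,\dot q,X,r,\dot r,\hat\theta)$. It has a unique maximal solution, which can end in finite time only by becoming unbounded. We first work on the interval of existence.

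\emph{Step 1: Energy.} Let $Q_{i,k}$ and $S_{i,k}$ be the forms of Lemma~1 for $x_i^{(k)}$, with $(a,b,\gamma,\gamma^\ast)=(w_{P,i}^{(k)},w_{I,i}^{(k)},\gamma_i,\gamma_i^\ast)$. The function
\[
V_i=\tfrac12s_i^TM_is_i+\tfrac12\Delta\theta_i^TG_i^{-1}\Delta\theta_i+\sum_kK_{D,i}^{(k)}S_{i,k}
\]
lies between two positive multiples of $|X_i|^2+|\Delta\theta_i|^2$. By \eqref{loop}, Property~2, and \eqref{square},
\[
\dot V_i=-\sum_kK_{D,i}^{(k)}Q_{i,k}+s_i^T\tau_i\le-c^{-1}|X_i|^2+c|\tau_i|^2 .
\]
Integration gives
\begin{equation}\label{energy}
|X_i(t)|^2+|\Delta\theta_i(t)|^2+\int_0^t|X_i|^2d\sigma\le c\Big(E^2+\int_0^t|\tau_i|^2d\sigma\Big).
\end{equation}

\emph{Step 2: The tracking error bounds the other signals.} For nonnegative functions, write $f\preceq\varphi$ if, for some $c,\beta>0$,
\[
f(t)\le c\Big[Ee^{-\beta t}+\varphi(t)+\int_0^te^{-\beta(t-\sigma)}\varphi(\sigma)\,d\sigma\Big].
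\]
This relation is transitive. It implies $\|f\|\le c(E+\|\varphi\|)$ in $\mathcal L_2[0,t]$ and in $\mathcal L_\infty[0,t]$, uniformly in $t$, and it implies $f\to0$ when $\varphi\to0$. In an exponentially stable linear time-invariant system with initial state $O(E)$, the norms of the state and of its derivative are $\preceq$ the norm of the input.

Extend $X$ to $[-h,0]$ by the constant $X(0)$, and let $X^\sharp(t)=\max_{[t-h,t]}|X|$. By \eqref{xi}, each coordinate of $v_i=\xi_i-\ddot x_i$ solves \eqref{pair} with
\[
u_i=\lambda[\ddot x_j(t-T_j)-\ddot x_i]+\Lambda_{D,i}\ddot x_i+\Lambda_{P,i}\dot x_i+\Lambda_{I,i}x_i,\qquad |u|\le cX^\sharp .
\]
In each coordinate, $|v_1-v_2|\le D$, $|\dot v_i|\le\lambda D+|u|$, and $D(0)\le cE$. Lemma~2(b) therefore gives $|v_1-v_2|+|\dot v|\preceq X^\sharp$. For $t\ge0$ we have $v_i=\dot z_i+\alpha q_i$ and $\dot q_i=\dot z_i+\ddot x_i$, so
\[
\ddot z_i+\alpha\dot z_i=\dot v_i-\alpha\ddot x_i,\qquad \alpha(q_1-q_2)=v_1-v_2-\dot z_1+\dot z_2 .
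\]
The first equation is an exponentially stable system for $\dot z_i$. Hence
\begin{equation}\label{outer}
|q_1-q_2|+|\dot q|+|\ddot z|\preceq X^\sharp .
\end{equation}
Together with \eqref{energy}, this proves the first bound in \eqref{vel}.

For the rest of this step, let $N\le R$ and allow the constants to depend on $R$. Then $X$, $\hat\theta$, $\dot q$, and $\zeta$ are bounded by constants. With $p_i=K_{D,i}\dot r_i+M_i\dot q_i$, Property~2 turns \eqref{plant} into
\begin{equation}\label{inner}
K_{D,i}\dot r_i=p_i-M_i\dot q_i,\qquad \dot p_i=-K_{P,i}\dot r_i-K_{I,i}r_i+C_i^T\dot q_i-g_i+\tau_i .
\end{equation}
This is a linear system in $(r_i,p_i)$. Its unforced part is the exponentially stable equation $\mathcal P_ir_i=0$, and its input is at most $c(|\dot q|+\chi+|\tau|)$. Thus $|\eta|+|\dot\eta|\preceq X^\sharp+\chi+|\tau|$. Since $|\dot\zeta|\le|\ddot z|+c|X|$, Property~4 gives $|Y_i|\preceq X^\sharp+\chi$. These bounds cover every block of $\Phi_i$. Solving \eqref{loop} for $\dot s_i=\dddot x_i+\gamma_i\ddot x_i+\gamma_i^\ast\dot x_i$, we obtain
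\begin{equation}\label{rate}
|\Phi_i|+|\dot X|\preceq X^\sharp+\chi+|\tau| .
\end{equation}
The input of \eqref{inner} lies in $\mathcal L_\infty+\mathcal L_2$, so $r$, $p$, and $\dot r$ are bounded. Also, $q$ grows at most linearly. The solution is therefore global. Truncating the torque extends this to every locally square-integrable $\tau$.

\emph{Step 3: Free motion.} Let $\tau=0$. By \eqref{energy} and \eqref{rate}, $X$ is square-integrable and $\dot X$ is bounded. Hence $X\to0$, by the classical Barbalat lemma \cite{Khalil}. Then $X^\sharp\to0$, and \eqref{outer} proves 1).

\emph{Step 4: Static contact.} Under the hypotheses of 2), $\dot\xi_i+\lambda[\xi_i-\xi_j(t-T_j)]\to(-1)^{i+1}\lambda\alpha\delta$, and \eqref{plant} gives $\mathcal P_ir_i\to\tau_i(\infty)$. Read \eqref{xi} and \eqref{plant} as stable linear equations for $x_i$ and $r_i$ with convergent inputs. Then
\[
x_i(\infty)=(-1)^{i+1}\lambda\alpha\Lambda_{I,i}^{-1}\delta,\qquad r_i(\infty)=K_{I,i}^{-1}\tau_i(\infty),
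\]
and $\dot x_i,\ddot x_i,\dddot x_i,\dot r_i,\ddot r_i\to0$. Coordinate $k$ of \eqref{reflect} is therefore equivalent to $\eta_i^{(k)}(\infty)=0$. By \eqref{adapt},
\[
\dot{\hat w}_{I,i}^{(k)}\to\gamma_i^\ast\,\Gamma_{I,i}^{\ast(k)}\,\eta_i^{(k)}(\infty)\,x_i^{(k)}(\infty).
\]
A nonzero limit would make $\hat w_{I,i}^{(k)}$ grow linearly, whereas \eqref{energy} gives $\hat\theta_i=O(\sqrt t)$. So the limit is zero, which settles the case $\delta^{(k)}\ne0$.

In the other case, $\dot\zeta_i=\ddot q_i-\dot s_i\to0$ and $\zeta_i$ is bounded, so $Y_i\to0$. As $\hat\theta_i$ is bounded, \eqref{cmd} gives $\hat w_{I,i}^{(k)}\eta_i^{(k)}\to0$. Since $\hat w_{I,i}^{(k)}\not\to0$, we again have $\eta_i^{(k)}(\infty)=0$.

\emph{Step 5: Manipulability.} Let $\chi=0$ and $N\le R$, with constants again depending on $R$. The maximum of $|X|^2$ on a window is at most its mean plus its total variation:
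\[
X^\sharp(t)^2\le\frac1h\int_{t-h}^t|X|^2d\sigma+2\int_{t-h}^t|X||\dot X|\,d\sigma .
\]
Integrate this, and use \eqref{energy} and \eqref{rate}. With norms taken on any finite interval $[0,t]$,
\[
\|X^\sharp\|_2^2\le hE^2+\|X\|_2^2+2h\|X\|_2\|\dot X\|_2\le cN\big(N+\|X^\sharp\|_2\big).
\]
Hence $\|X^\sharp\|_2\le cN$. Now \eqref{outer} and \eqref{rate} give
\begin{equation}\label{ltwo}
\|\dot q\|_2+\|\Phi_i\|_2\le c_RN,
\end{equation}
which completes the proof of \eqref{vel}.

It remains to construct the torque. By symmetry we may apply it to the master. Let $E=0$ and $\tau_2=0$, so that $X_2\equiv0$ by \eqref{energy}. Fix a smooth function $\phi$ that vanishes near $t=0$ and equals $t^{-1}[1,\dots,1]^T$ for $t\ge1$. For $\varepsilon>0$, apply
\[
\tau_1=\varepsilon M_1(\dddot\phi+\gamma_1\ddot\phi+\gamma_1^\ast\dot\phi)+C_1s_1+\mathcal P_1x_1-\Phi_1\Delta\theta_1 .
\]
By \eqref{loop} and $X_1(0)=0$, this enforces $x_1=\varepsilon\phi$.

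Let $n(t)$ be the norm of $\tau_1$ in $\mathcal L_2[0,t]$. As long as $n(t)\le1$, we may use \eqref{vel}, \eqref{energy}, and \eqref{ltwo} on $[0,t]$ with $R=1$. They give
\[
n(t)\le c\varepsilon+\|\Phi_1\|_2\|\Delta\theta_1\|_\infty\le c_0\big(\varepsilon+n(t)^2\big),
\]
where $c_0\ge1$ is independent of $\varepsilon$ and $t$. For $\varepsilon<1/(4c_0^2)$, this excludes the value $n(t)=2c_0\varepsilon<1$. As $n$ is continuous and $n(0)=0$, it stays below that value. By Step~2 the solution is global, and $\tau_1$, regarded as a function of time, satisfies $\|\tau_1\|_2\le2c_0\varepsilon$.

By \eqref{xi}, the pair $(\xi_1^{(k)},\xi_2^{(k)})$ solves \eqref{pair} with $u_2=0$ and $u_1=\varepsilon\Lambda_{I,1}^{(k)}/t+O(t^{-2})$. Let $\underline\xi$ be its window infimum. For large $t$ the inputs are nonnegative, so by Lemma~2(a) both functions stay at or above $\underline\xi(t)$ after time $t$. Variation of constants gives $\xi_1^{(k)}(t+h)\ge\underline\xi(t)+e^{-\lambda h}\int_t^{t+h}u_1\,d\sigma$. Lemma~2(a) with $t_0=t+h$ then yields
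\[
\underline\xi(t+4h)\ge\underline\xi(t)+\mu e^{-\lambda h}\int_t^{t+h}u_1\,d\sigma .
\]
The harmonic series diverges, so $\underline\xi\to+\infty$. Since $\alpha q_i=\xi_i-\dot q_i$ and $\dot q$ is bounded, every coordinate of $q_1$ and $q_2$ tends to $+\infty$. Thus $q_{\rm ave}-q_{\rm ave}(0)$ lies in neither $\mathcal L_2$ nor $\mathcal L_\infty$, and both gains to it are infinite. \hfill$\blacksquare$

\emph{Remark 1:} In \cite{WLJ}, the variable $v_i$ serves only to prove boundedness. Convergence is then obtained from \eqref{xi}, which requires $\dddot x_i\to0$ and leads to the continuity arguments. Keeping $v_i$ throughout gives the single estimate \eqref{outer}, which transmits boundedness, convergence, and square-integrability alike. Condition \eqref{gain} also has a simple meaning. It says that the transfer function from $\mathcal P_ix_i$ to $s_i$ is strictly positive real.

\emph{Remark 2:} Part 2) is false without qualification. Take $m=1$ and $\chi=0$. Keep the slave in the nominal rest state at the origin, with $\tau_2^\ast=0$. Let $q_1\equiv z_1\equiv0$ and $q_{c,1}(0)=1$. Then $s_1=0$ and $Y_1=0$, so the estimates are constant. All the closed-loop equations hold if $\eta_1$ solves \eqref{cmd} and $\tau_1^\ast=-\mathcal P_1\eta_1$.

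For $(\hat w_{P,1},\hat w_{I,1})=(1,0)$ we get $\eta_1=1-e^{-t}$, and so $\tau_1^\ast\to-K_{I,1}\ne0$ although $\tau_2^\ast=0$. This is the degenerate case that \cite{WLJ} sets aside on practical grounds. For $(\hat w_{P,1},\hat w_{I,1})=(0,1)$ we get $\eta_1=\sin t$, and $\tau_1^\ast$ oscillates while both robots stand still. A static state must therefore include settled torques. The argument in \cite{WLJ} tacitly uses settled torques and bounded estimates in every joint. Step~4 needs the boundedness only when $\delta^{(k)}=0$.

\emph{Remark 3:} The constant $c_R$ in \eqref{vel} is allowed to depend on $R$ because a time-varying delay need not preserve $\mathcal L_2$ norms. A sawtooth delay, for example, can sample a narrow spike and hold it. If the delays are absolutely continuous with $\dot T_i\le1-\epsilon_1$ for some $\epsilon_1>0$, a change of variable gives $\|u\|_2\le c(E+\|X\|_2)$ in Step~2. Since \eqref{outer} also holds with $|u|+|X|$ in place of $X^\sharp$, the constant $c_R$ is then independent of $R$. We do not know whether this is so for every bounded delay. The $\mathcal L_2\mapsto\mathcal L_\infty$ statement has no such restriction.

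\section{Conclusion}

We have proved the main theorem of \cite{WLJ} from a completion of squares and a comparison estimate, for robots with the usual revolute-joint bounds, measurable bounded delays, and a weaker gain condition. One energy inequality drives all three conclusions. In free motion it makes the tracking error square-integrable. In static contact it rules out linear growth of the estimates, which forces torque quasi-reflection in every joint with a nonzero position error. Under a square-integrable torque it bounds the velocity, while a tracking error of order $1/t$ moves the position without bound.

\end{document}
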